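# One-Layer Transformers Learn Long K-Nearest Neighbor Chains Exponentially Slowly, Unless Trained on Short Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Cao (2026) proved that a one-layer transformer trained to retrieve a single nearest neighbor performs in-context $K$-nearest-neighbor ($K$-NN) prediction by Chain-of-Thought (CoT), for every $K$, in the limit of infinite training. We ask how much training a given $K$ costs. We run gradient descent on $k$-step chains in contexts of size $n$, and test on $K$-step chains in contexts of size $N\ge\max\{n,2K\}$. Up to factors polynomial in $N$, the necessary and sufficient training time is $\exp\big(3n\,\mathrm{kl}(\frac kn\|\frac KN)\big)$ when $K/N>k/n$, where $\mathrm{kl}$ is the binary relative entropy. Otherwise polynomial time suffices. Thus one-step supervision on full contexts yields only $O(\log N)$ correct reasoning steps in polynomial time, and doubling a supervised length $k$ takes time exponential in $k$. Far beyond its horizon, the model agrees with $K$-NN no more often than a coin. In contrast, one-step supervision on contexts of constant size teaches all $N$ steps in polynomial time.

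## 1 Introduction

Chain-of-Thought lets a transformer apply one learned rule many times. A model supervised on short chains may therefore be able to execute much longer ones. Training theory has begun to confirm this for specific tasks, but it says little about how much additional optimization each additional step requires.

In-context $K$-NN prediction is a clean test case. In the model of Wu and Cao (2026), attention rewards similarity to the query with a coefficient $\alpha$ and penalizes positions already visited with a coefficient $b$. They show that gradient descent on the first reasoning step alone gives $\alpha\to\infty$ and $b/\alpha\to2$, and that this limit retrieves any number of neighbors in order. Their theorem has no rate. Moreover, the first step never has to mask a retrieved neighbor: there, $b$ only stops the query from attending to itself. This suggests a question.

> *After $t$ gradient steps, how many neighbors can the model retrieve?*

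We answer it with matching upper and lower bounds. The ratio $b/\alpha$ acts as a retrieval radius, and training enlarges this radius only on rare prompts in which a supervised neighbor is far from the query.

**Contributions.**

- We show that a chain with sharp attention is correct until it exhausts the points inside the radius (Proposition 4.1). We also compute its limiting prediction error beyond that point (Proposition 4.2).
- We determine the learned radius for $k$-step supervision on contexts of size $n$, uniformly in $k$, $n$, $N$ and $t$ (Theorem 5.1). In the setting of Wu and Cao, the ratio approaches $2$ from below at the exact rate $t^{-2/(3(N(d-1)-2))}$.
- We determine the training time for $K$ correct steps, including the constant in the exponent (Theorem 5.2). The lower bound covers every earlier iterate, so early stopping does not avoid it.
- We show that shortening the training contexts reduces this time from exponential to polynomial, with the same architecture and optimizer (Corollary 5.3).

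**Notation.** We fix the feature dimension $d\ge4$ and put $m=(d-1)/2$. Positive constants $c,C$ depend only on $d$ and may change between occurrences. We write $X\approx Y$ if $N^{-C}Y\le X\le N^CY$. Logarithms are natural, and $\sigma(u)=1/(1+e^{-u})$. We set
$$\mathrm{kl}_+(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}\quad\text{if }p>a,$$
and $\mathrm{kl}_+(a\|p)=0$ otherwise.

## 2 Related Work

**Nearest neighbors in context.** Li et al. (2024) proved that gradient descent trains softmax attention to perform 1-NN prediction. The closest work to ours is Wu and Cao (2026), which uses stochastic positional encodings in the spirit of Wang et al. (2024). We take from Wu and Cao the model, the symmetry reduction and the formula for the one-step loss. They also identified the leading term of our estimate (7), for $k=1$ and fixed $N$, along subsequences on which $b/\alpha$ converges in $(0,2)$. We need estimates that are uniform in $N$ and $k$ and remain accurate when that term is exponentially small.

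**Length generalization of trained CoT.** Huang et al. (2025) prove length generalization for state tracking, with a range that depends on the group action. Takanami and Pehlevan (2026) derive a phase diagram for reasoning beyond the teacher's chain, in terms of context length and the amount of supervision. In their model shorter contexts require more supervision, whereas in ours they make long chains easier to learn. Kraus et al. (2026) and Yang et al. (2026) give barriers to length generalization that concern idealized learners and training lengths. Our barrier concerns optimization time, and it holds with unlimited data and a correct limit.

**Slow implicit bias.** Soudry et al. (2018) showed that the direction of gradient descent can converge much more slowly than its loss. Our results exhibit such a gap in attention and quantify its cost in reasoning steps.

## 3 Preliminaries

### 3.1 K-Nearest Neighbor Problem

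A prompt of size $n$ consists of independent uniform points $\mathbf x_1,\dots,\mathbf x_n,\mathbf x_q\in\mathbb S^{d-1}$ and independent uniform labels $y_i\in\{\pm1\}$. We measure distance by
$$s_i=1-\mathbf x_i^\top\mathbf x_q=\tfrac12\|\mathbf x_i-\mathbf x_q\|^2$$
and index the points by rank, so that $s_1<\dots<s_n$. With $Y_j=y_1+\dots+y_j$, the $K$-NN label is $\operatorname{sign}(Y_K)$.

Before sorting, the distances are independent with density $f(s)\propto(s(2-s))^{m-1}$ on $[0,2]$ and distribution function $F$. The density is bounded, and on $[0,2]$,
$$F(s)=\Theta(s^m),\qquad 1-F(s)=\Theta((2-s)^m).\tag{1}$$
Test prompts have size $N$ and training prompts have size $n$. Throughout, $n_0\le n\le N$ for a sufficiently large constant $n_0=n_0(d)$.

### 3.2 Transformer Architecture

**Embedding.** The positional codes $\mathbf p_0,\dots,\mathbf p_N$ are the columns of a uniformly random signed permutation matrix, drawn afresh for each prompt. A prompt of size $n$ uses $n+1$ of them. The context tokens and the ideal reasoning states are
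$$\mathbf h_i=(\mathbf x_i,\,y_i,\,\mathbf p_i),\qquad \mathbf q^{(j)}=(\mathbf x_q,\;Y_j,\;\mathbf p_0+\mathbf p_1+\dots+\mathbf p_j).$$

**Attention.** Given tokens $\mathbf z_1,\dots,\mathbf z_L$, the transformer outputs
$$\mathrm{TF}(\mathbf z_1,\dots,\mathbf z_L)=\mathbf z_L+\sum_{u=1}^La_u\mathbf V\mathbf z_u,\qquad a=\operatorname{softmax}\big((\mathbf z_u^\top\mathbf W\mathbf z_L)_u\big).$$
As in Wu and Cao, $\mathbf V=\operatorname{diag}(\mathbf 0_{d\times d},1,\mathbf I_{N+1})$ is fixed and the full matrix $\mathbf W$ is trained.

**Prediction with CoT.** Starting from $\mathbf h_1,\dots,\mathbf h_N,\mathbf q^{(0)}$, the model appends its outputs $\hat{\mathbf q}^{(1)},\hat{\mathbf q}^{(2)},\dots$ one at a time. Its $K$-step accuracy is
$$\mathrm{Acc}(\mathbf W,K)=\mathbb P\big(\|\hat{\mathbf q}^{(j)}-\mathbf q^{(j)}\|\le\tfrac18\text{ for all }j\le K\big).$$

## 4 Transformers with a Finite Retrieval Radius

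We first describe the rollout for the weights that training will produce:
$$\mathbf W=\operatorname{diag}(\alpha\mathbf I_d,\;\gamma,\;-b\mathbf I_{N+1}),\quad \alpha\ge N^{12},\quad|\gamma|\le N^{-2},\quad\lambda:=\frac b\alpha\in\Big[\frac1N,3\Big].\tag{2}$$
Put $s_0=y_0=0$. Define the *greedy chain* of count vectors, indexed by $0,\dots,N$, by
$$c^{(0)}=e_0,\qquad c^{(j+1)}=c^{(j)}+e_i\quad\text{for the }i\text{ minimizing }s_i+\lambda c^{(j)}_i.$$
A vector $c$ represents the token $(\mathbf x_q,\sum_ic_iy_i,\sum_ic_i\mathbf p_i)$.

**Proposition 4.1.** *Under (2), with probability at least $1-N^{-2}$, every $\hat{\mathbf q}^{(j)}$ with $j\le N$ is within $N^{-2}$ of the token represented by $c^{(j)}$. Consequently, for all $K\le N$,*
$$\big|\mathrm{Acc}(\mathbf W,K)-\mathbb P\big(\mathrm{Bin}(N,F(\lambda))\ge K\big)\big|\le N^{-2}.$$

**Key intuition.** After $j-1$ correct steps, the next neighbor costs $s_j$, the query token costs $\lambda$, and every used neighbor costs more than $\lambda$. Step $j$ is therefore correct exactly when $s_j<\lambda$. We call $\lambda$ the *radius* and $H=NF(\lambda)$ the *horizon*.

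Taking $\alpha=N^{12}$ and $\lambda=2$ shows that weights of polynomial size can execute all $N$ steps. With a smaller radius, a long chain revisits old neighbors, and this changes its final prediction.

**Proposition 4.2.** *Let $N\to\infty$ under (2), with $H\to\infty$ and $H/N\to0$. Let $K\le N$ be odd with $K/H\to\kappa\in(0,\infty]$. If $\kappa<\infty$, the probability that the sign of the label coordinate of $\hat{\mathbf q}^{(K)}$ differs from the $K$-NN label tends to*
$$\frac1\pi\arccos\sqrt{\frac{\kappa}{\sum_{r\ge0}(2r+1)(\theta-r)_+^m}},\qquad\text{where }\theta>0\text{ solves }\sum_{r\ge0}(\theta-r)_+^m=\kappa.$$
*This limit is zero if and only if $\kappa\le1$. If $\kappa=\infty$, the probability tends to $1/2$.*

Both propositions are proved in Appendix A.

## 5 Training Dynamics and Length Generalization

**Training.** For $1\le k<n$, the teacher-forced population loss is
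$$\mathcal L_k(\mathbf W)=\frac1{2k}\sum_{j=1}^k\mathbb E\big\|\mathrm{TF}(\mathbf h_1,\dots,\mathbf h_n,\mathbf q^{(0)},\dots,\mathbf q^{(j-1)})-\mathbf q^{(j)}\big\|^2.$$
We run gradient descent from $\mathbf W_0=\mathbf 0$ with a constant step size $0<\eta\le1/100$, and call $\tau=\eta t$ the *training time*. The first $t_0=\lceil N^A/\eta\rceil$ iterations use $\mathcal L_1$, where $A=A(d)$ is a sufficiently large constant. All later iterations use $\mathcal L_k$. For $k=1$ the two stages coincide, and for $k=1$, $n=N$ this is the procedure of Wu and Cao.

Define the strictly decreasing function
$$\Phi(p)=(1-p)^{1-1/m}\;\mathbb P\big(\mathrm{Bin}(n-1,p)<k\big),\qquad p\in[0,1].$$

**Theorem 5.1.** *For all $t\ge t_0$, the iterate $\mathbf W_t$ satisfies (2) with $\lambda_t<2$, and*
$$\alpha_t\approx\tau^{1/3},\qquad \Phi\big(F(\lambda_t)\big)\approx\tau^{-1/3}.$$
*In particular, for fixed $k,n,N$ and $\eta$, as $t\to\infty$,*
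$$2-\lambda_t=\Theta\big(t^{-1/(3(m(n-k+1)-1))}\big).$$

The proof is in Appendix B. Informally, the radius grows until a training prompt has probability about $\tau^{-1/3}$ of containing a supervised neighbor outside it.

**Testing.** Combining Theorem 5.1 with Proposition 4.1 and a separate argument for $t<t_0$ gives our main result.

**Theorem 5.2.** *There is $C=C(d)$ such that the following holds for all $n_0\le n\le N$, $1\le k<n$ and $1\le K\le N/2$. Let*
$$\tau^*=\exp\Big(3n\,\mathrm{kl}_+\Big(\frac kn\,\Big\|\,\frac KN\Big)\Big).$$

1. *If $\tau\ge N^C\tau^*$, then $\mathrm{Acc}(\mathbf W_t,K)>1/2$.*
2. *If $\tau\le N^{-C}\tau^*$, then $\mathrm{Acc}(\mathbf W_t,K)<1/2$.*

Thus the model transfers in polynomial time to chains that retrieve the same *fraction* of the context as the supervised chains.

**Corollary 5.3.**

1. *(One-step supervision.) If $n=N$ and $k=1$, then $\tau^*\approx(1-K/N)^{-3N}\ge e^{3K}$. For $t\ge t_0$, the horizon is*
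$$H_t=\tfrac13\log\tau+O\big(\log N+(\log\tau)^2/N\big).$$
2. *(Teacher forcing.) If $n=N$ and $k\le K\le N/2$, then*
$$\frac{3(K-k)^2}{2K}\le\log\tau^*\le\frac{6(K-k)^2}{K}.$$
*Hence polynomial training time suffices if and only if $K-k=O(\sqrt{k\log N}+\log N)$.*
3. *(Short contexts.) If $n=n_0$ and $k=1$, then $\mathrm{Acc}(\mathbf W_t,N)\ge1-2/N$ whenever $\tau\ge N^C$.*

For example, learning to retrieve half of the context takes time $\approx8^N$ in case 1 and polynomial time in case 3. Theorem 5.2 and Corollary 5.3 are proved in Appendix C.

## 6 Proof Sketch

Symmetry reduces training to the scalars $(\alpha,\gamma,b)$. When $\alpha$ is large, the gradient comes from prompts in which two logits nearly tie. Two kinds of ties matter.

- *Two consecutive neighbors tie.* This has probability about $1/\alpha$ and pushes $\alpha$ upward with a force of order $\alpha^{-2}$. It explains the growth $\alpha\approx\tau^{1/3}$, and it shrinks $\lambda=b/\alpha$.
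- *A supervised neighbor ties with the query token.* This requires $s_j$ to be close to $\lambda$ for some $j\le k$. It raises $b$ and lowers $\alpha$ with a force of order $\Phi(F(\lambda))/\alpha$.

The effects on $\lambda$ balance when $\Phi(F(\lambda))\approx1/\alpha$. A $K$-step chain needs $F(\lambda)$ to reach about $K/N$, and $\Phi(K/N)$ is essentially a binomial lower tail. This gives the exponent in Theorem 5.2.

Three points require care. The estimates must survive when $\Phi$ is exponentially small. For $k\ge2$ the label coefficient $\gamma$ is no longer forced to vanish, and we show that ties of the first kind keep it small (Lemma B.4). Finally, the early iterates have soft attention and possibly a large ratio $b/\alpha$. We control them with a linear barrier (Lemma B.3).

## 7 Conclusions and Limitations

For in-context $K$-NN, a model whose limit generalizes to every chain length can need exponentially long training to extend its supervised length by a constant factor. The cost is a large-deviation exponent, and short training contexts remove it.

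Our results concern fixed $d\ge4$, uniform features with random labels, a frozen value matrix, and population gradient descent with a constant step size. For $k\ge2$ we use a one-step warm-up. Normalized or adaptive methods may obey a different law. We have not optimized the polynomial factors, so the bounds make no numerical prediction at the small sizes used in the experiments of Wu and Cao.

## Appendix A Proofs of Propositions 4.1 and 4.2

For $\mathbf W=\operatorname{diag}(\alpha\mathbf I,\gamma,-b\mathbf I)$, each $\hat{\mathbf q}^{(j)}$ is represented by a nonnegative vector $\hat c^{(j)}$. Indeed, $\hat c^{(0)}=e_0$ and
$$\hat c^{(j+1)}=\hat c^{(j)}+\sum_{i=1}^Na_ie_i+\sum_{l=0}^ja'_l\,\hat c^{(l)},\tag{3}$$
where $a_i$ and $a'_l$ are the attention weights of $\mathbf h_i$ and $\hat{\mathbf q}^{(l)}$. Write $\hat Y_l=\sum_i\hat c_i^{(l)}y_i$. After subtracting $\alpha$, the corresponding logits are
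$$-\alpha s_i-b\,\hat c_i^{(j)}+\gamma y_i\hat Y_j\qquad\text{and}\qquad-b\langle\hat c^{(l)},\hat c^{(j)}\rangle+\gamma\hat Y_l\hat Y_j.\tag{4}$$

**Proof of Proposition 4.1.** Consider the event that $|s_i-s_{i'}-r\lambda|\ge\alpha^{-1/2}$ for all distinct $i,i'\in\{0,\dots,N\}$ and all integers $|r|\le N+1$. Since $f$ is bounded, it fails with probability at most $CN^3\alpha^{-1/2}\le N^{-2}$. On this event we prove by induction that
$$\|\hat c^{(j)}-c^{(j)}\|_1\le j\alpha^{-2}.$$

Suppose this holds up to some $j<N$. The label terms in (4) have absolute value at most $1$. Replacing $\hat c$ by $c$ changes each remaining term by at most $C\alpha N^2\alpha^{-2}\le1$. Up to an error of $2$, the logit of $\mathbf h_i$ is therefore $-\alpha(s_i+\lambda c_i^{(j)})$, and the same formula with $i=0$ describes $\mathbf q^{(0)}$.

For $l\ge1$ we have $\langle c^{(l)},c^{(j)}\rangle\ge c_0^{(j)}+1$, so $\hat{\mathbf q}^{(l)}$ costs at least $\lambda\ge\alpha^{-1/2}$ more than $\mathbf q^{(0)}$. The total attention outside the greedy choice is thus at most $2Ne^{4-\sqrt\alpha}$. By (3), the error grows by at most $2N(N+2)e^{4-\sqrt\alpha}\le\alpha^{-2}$. This closes the induction, and the tokens differ by at most $2N\alpha^{-2}\le N^{-2}$.

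The greedy chain selects $1,\dots,K$ in order exactly when $s_K<\lambda$. Otherwise its first wrong state is at distance $\sqrt3$ from the ideal one. Finally, $\mathbb P(s_K<\lambda)=\mathbb P(\mathrm{Bin}(N,F(\lambda))\ge K)$. ∎

**Proof of Proposition 4.2.** Write $c=c^{(K)}$. The greedy chain selects the $K$ smallest of the costs $s_i+r\lambda$ ($i\ge1$, $r\ge0$) and $r\lambda$ ($r\ge1$). Let $\theta_N\lambda$ be the largest selected cost, and let $M(u)=\#\{i\ge1:s_i\le u\lambda\}$. Exactly $M(\theta_N-r)$ context points have $c_i>r$. Hence
$$\sum_{i\ge1}c_i=\sum_{r\ge0}M(\theta_N-r)=K-\lfloor\theta_N\rfloor,\qquad\sum_{i\ge1}c_i^2=\sum_{r\ge0}(2r+1)M(\theta_N-r).$$
Also $c_i=0$ for $i>K$. Since $\lambda\to0$ and $H\to\infty$, Chebyshev's inequality gives $M(u)/H\to u_+^m$ in probability. By monotonicity the convergence is locally uniform.

If $\kappa<\infty$, it follows that $\theta_N\to\theta$ in probability, and $c_i\le\theta_N+1$. Conditionally on the features, the central limit theorem applies to $H^{-1/2}(\sum_ic_iy_i,\,Y_K)$. The limiting variances are $\sum_r(2r+1)(\theta-r)_+^m$ and $\kappa$, and the covariance is $\kappa$. Centered jointly Gaussian variables with correlation $\rho$ differ in sign with probability $\arccos(\rho)/\pi$. Proposition 4.1 transfers this limit to $\hat{\mathbf q}^{(K)}$. The correlation is $1$ exactly when $\theta\le1$, that is, when $\kappa\le1$.

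If $\kappa=\infty$, fix $\varepsilon\in(0,1)$ and define $u_N$ by $NF(u_N\lambda)=\varepsilon K$. By (1), $u_N\to\infty$. With probability tending to one, $M(u_N)\le2\varepsilon K$ and $M(u_N/2)\ge\varepsilon K/C$. At least $(u_N/2)M(u_N/2)>K$ costs are then at most $u_N\lambda$, so $M(\theta_N)\le2\varepsilon K$.

Thus $\sum_ic_iy_i$ involves $o(K)$ labels in probability, and conditionally on those labels $\operatorname{sign}(Y_K)$ is asymptotically uniform. The sum involves at least $\min\{K,M(1)\}\to\infty$ labels. By the Littlewood–Offord bound (Erdős, 1945), a random signed sum of $L$ nonzero terms vanishes with probability $O(L^{-1/2})$. The sum is therefore a nonzero integer with probability tending to one, and Proposition 4.1 completes the proof. ∎

## Appendix B Proof of Theorem 5.1

We write $\Delta$ for the change in one iteration. Until $A$ is fixed in Section B.3, the constants $c,C$ do not depend on $A$. Since $m\ge3/2$, we may choose $n_0\ge40$ so that
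$$NF(4\log N/N)\le0.1,\qquad\mathbb Es_1\le\tfrac12.\tag{5}$$

### B.1 Reduction and the One-Step Stage

**Lemma B.1.** *For all $t$, $\mathbf W_t=\operatorname{diag}(\alpha_t\mathbf I_d,\gamma_t,-b_t\mathbf I_{N+1})$. If $\mathcal L$ is the loss in use, then*
$$\Delta\alpha=-\frac\eta d\,\partial_\alpha\mathcal L,\qquad\Delta\gamma=-\eta\,\partial_\gamma\mathcal L,\qquad\Delta b=-\frac\eta{N+1}\,\partial_b\mathcal L.$$

*Proof.* We follow Wu and Cao (Appendix D.2). Let $\mathbf G=\operatorname{diag}(\mathbf R,\pm1,\mathbf S)$, with $\mathbf R$ orthogonal and $\mathbf S$ a signed permutation. The matrix $\mathbf G$ commutes with $\mathbf V$ and preserves the joint law of all $\mathbf h_i$ and $\mathbf q^{(j)}$. Hence $\mathcal L(\mathbf G\mathbf W\mathbf G^\top)=\mathcal L(\mathbf W)$, and by induction every iterate commutes with every $\mathbf G$. Such a matrix is block diagonal with scalar blocks. The updates follow from the chain rule. ∎

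**Lemma B.2.** *For $j\in\{1,2\}$ and $0<\delta\le1/N$, the event*
$$E_j(\delta)=\{s_j\le1/(2N),\;\;\delta\le s_{j+1}-s_j\le2\delta,\;\;s_{j+2}>4/N\}$$
*has probability at least $N^{-C}\delta$.*

*Proof.* Place $j-1$ unsorted distances below $1/(4N)$, one in $[1/(4N),1/(2N)]$, and one between $\delta$ and $2\delta$ above the latter. This has probability at least $N^{-C}\delta$, by (1) and because $f\ge cN^{1-m}$ on $[1/(4N),3/N]$. By (5), all other distances exceed $4/N$ with probability at least $0.9$. ∎

In both stages we use the potential $U=d\alpha+4(N+1)b$. Define $\Lambda$ by $(1-F(\Lambda))^n=N^{-4A}$. By (5), $\Lambda\in[1/N,2)$.

**Lemma B.3.** *Let $A$ be sufficiently large. For all $t\le t_0$,*
$$\gamma_t=0,\qquad0\le\alpha_t\le3\tau,\qquad0\le b_t\le\Lambda\alpha_t+5A\log N.$$
*At $t=t_0$ we have $\alpha\ge N^{A/4}$, $\lambda\in[1/N,3]$ and $\Phi(F(\lambda))\ge N^{-4A}/4$.*

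*Proof.* Since $Y_0=0$, the loss $\mathcal L_1$ does not depend on $\gamma$, so $\gamma_t=0$. Let $a_0$ be the attention weight of $\mathbf q^{(0)}$. Put
$$\rho_i=\frac{e^{-\alpha s_i}}{\sum_{l=1}^ne^{-\alpha s_l}},\qquad Q=\sum_i\rho_i^2,\qquad\bar s=\sum_i\rho_is_i,$$
so that $a_i=(1-a_0)\rho_i$. Wu and Cao (Appendix D.3) show that $\mathcal L_1=\mathbb E\ell$ with
$$\ell=(1-a_1)^2+\sum_{i\ge2}a_i^2+\tfrac12a_0^2.$$
They also bound the first and second partial derivatives of $\ell$ in absolute value by $10$ and $42$, respectively. Hence $\alpha_t\le3\tau$. Since $\eta\le1/100$, the descent lemma gives $\mathcal L_1(\mathbf W_t)\le\mathcal L_1(\mathbf 0)=1-(n+\frac32)/(n+1)^2<1$.

Differentiation gives $-\partial_b\ell=g_b$ and $-\partial_\alpha\ell=g_\alpha-\bar sg_b$, where
$$g_b=a_0(1-a_0)\big(a_0+2\rho_1-2(1-a_0)Q\big),$$
$$g_\alpha=2(1-a_0)\big(\rho_1-(1-a_0)Q\big)(\bar s-s_1)+2\sum_{i\ge1}a_i^2(s_i-s_1).$$
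For $\alpha\ge0$ we have $Q\le\rho_1$. Therefore $0\le g_b\le3a_0$ and $g_\alpha\ge2a_2^2(s_2-s_1)$.

**Step 1: signs.** At $\alpha=0$ and $b\ge0$, the weight $a_0\le1/(n+1)$ is deterministic, and (5) gives
$$\partial_\alpha\mathcal L_1=(1-a_0)\Big[a_0^2\Big(1+\frac2n\Big)-\frac2n(1-\mathbb Es_1)\Big]<0.$$
The map $\alpha\mapsto\alpha-(\eta/d)\partial_\alpha\mathcal L_1$ is increasing, so it preserves $[0,\infty)$. Together with $g_b\ge0$, this proves $\alpha_t,b_t\ge0$ by induction.

**Step 2: a lower bound on $\mathbb Eg_\alpha$.** We claim that $b+1>2\alpha/N$ along the trajectory. Otherwise, on the event $s_1\ge4\log N/N$ we have $\alpha s_1\ge b+2\log N$, and so $1-a_0\le1/N$. Since $\ell\ge\frac32a_0^2$, (5) would give $\mathcal L_1>1$, a contradiction.

Take $\delta=1/\max\{\alpha,N\}$. On $E_1(\delta)$ we have $\alpha s_1\le b+1$ and $\alpha(s_2-s_1)\le2$, so $a_2\ge e^{-2}/(e+n)$. Lemma B.2 yields, for large $A$ and $t\le t_0$,
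$$\mathbb Eg_\alpha\ge N^{-C}(1+\alpha)^{-2}\ge N^{-3A}.\tag{6}$$

**Step 3: the barrier.** Suppose that $b-\Lambda\alpha\ge4A\log N$. Since $a_0\le e^{\alpha s_1-b}$,
$$\mathbb Eg_b\le3\big(\mathbb P(s_1>\Lambda)+e^{\Lambda\alpha-b}\big)\le6N^{-4A}.$$
By (6),
$$\Delta(b-\Lambda\alpha)\le\eta\big(2\,\mathbb Eg_b-N^{-3A-1}/d\big)<0.$$
One iteration changes $b-\Lambda\alpha$ by at most $1$, which proves the upper bound on $b_t$.

**Step 4: the state at $t_0$.** Since $\bar s\le2$, we have $\Delta U\ge\eta\,\mathbb Eg_\alpha\ge\eta N^{-C}(1+U)^{-2}$. Thus $(1+U_{t_0})^3\ge N^{A-C}$. Step 3 gives $U\le CN(\alpha+A\log N)$, so $\alpha_{t_0}\ge N^{A/4}$ for large $A$. Steps 2 and 3 then give
$$1/N\le\lambda\le\Lambda+5AN^{-A/4}\log N\le3.$$
Because $f$ is bounded and $1-F(\Lambda)=N^{-4A/n}\ge N^{-A/10}$, we obtain $1-F(\lambda)\ge(1-\frac1n)(1-F(\Lambda))$ for large $A$. Hence $\Phi(F(\lambda))\ge(1-F(\lambda))^n\ge N^{-4A}/4$. ∎

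### B.2 Uniform Gradient Estimates

Write $\phi(\lambda)=\Phi(F(\lambda))$, which vanishes for $\lambda\ge2$. The density of $s_j$ is
$$f_j(s)=nf(s)\,\mathbb P\big(\mathrm{Bin}(n-1,F(s))=j-1\big).$$
By (1), for $\lambda\in[1/N,3]$,
$$\bar f:=\frac1k\sum_{j=1}^kf_j(\lambda)=\frac nkf(\lambda)\,\mathbb P\big(\mathrm{Bin}(n-1,F(\lambda))<k\big)\approx\phi(\lambda).$$
Let $\partial_*=\partial_\alpha+\lambda\partial_b$ denote differentiation at a fixed radius. Put $G=-\partial_b\mathcal L_k$ and $R=-\partial_*\mathcal L_k$.

**Lemma B.4.** *There is a constant $C_1$ such that, for every sufficiently large constant $C_0$, the following hold on $\Omega=\{\alpha\ge N^{C_0},\ 1/N\le\lambda\le3,\ |\gamma|\le N^{-2}\}$:*
$$\bar f/\alpha-\alpha^{-9/4}\le G\le2\bar f/\alpha+\alpha^{-9/4},\tag{7}$$
$$N^{-C_1}\alpha^{-2}-\bar f\alpha^{-7/4}\le R\le N^{C_1}\alpha^{-2}+\bar f\alpha^{-7/4},\tag{8}$$
$$|\partial_\gamma\mathcal L_k|\le\tfrac12N^{-2},\qquad\gamma\,\partial_\gamma\mathcal L_k\ge0\ \text{ if }|\gamma|\ge\tfrac12N^{-2}.\tag{9}$$

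*Proof.* Put $w=(\log\alpha)^2/\alpha$. The notation $\tilde O$ hides factors $(N\log\alpha)^C$, which are at most $\alpha^{1/8}$ when $C_0$ is large.

**Step 1: active tokens.** Fix a supervised step $j\le k$ and write $Y=Y_{j-1}$. After subtracting $\alpha$, token $u$ has logit $\xi_u=-\alpha\chi_u+\gamma Y\upsilon_u$. Here $\upsilon_u$ is its label coordinate, and its cost is
$$\chi_u=\begin{cases}s_i&\text{for }\mathbf h_i,\ i\ge j,\\ s_i+\lambda&\text{for }\mathbf h_i,\ i<j,\\ (l+1)\lambda&\text{for }\mathbf q^{(l)},\ l<j.\end{cases}$$
On $\Omega$ we have $|\gamma Y\upsilon_u|\le1$.

Let $\mathbf v_u=\mathbf V\mathbf z_u$ and $\mathbf r=\sum_ua_u\mathbf v_u-\mathbf V\mathbf h_j$. The loss of this step is $\ell=\frac12\|\mathbf r\|^2$, and
$$\partial\ell=\operatorname{Cov}_{u\sim a}\big(\partial\xi_u,\langle\mathbf r,\mathbf v_u\rangle\big),\qquad\partial\in\{\partial_b,\partial_*,\partial_\gamma\}.\tag{10}$$
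Both arguments of the covariance are $O(N^2)$, so we may differentiate under the expectation.

Call a token *active* if its cost is within $w$ of the minimum cost $\min\{s_j,\lambda\}$. The inactive tokens have total attention at most $2Ne^{2-(\log\alpha)^2}$. Deleting them changes (10) by at most $\alpha^{-3}$, so from now on we evaluate (10) on the active tokens only. Since $\partial_*\xi_u=-\chi_u$, this gives
$$|\partial_*\ell|=\tilde O(1/\alpha),\qquad|\partial_b\ell|+|\partial_\gamma\ell|=\tilde O(1).\tag{11}$$

With the convention $s_{n+1}=\infty$, define
$$B=\{|s_j-\lambda|\le w\},\qquad T=\{s_j<\lambda-w,\ s_{j+1}-s_j\le w<s_{j+2}-s_j\},$$
$$X=\{s_1\le w\}\cup\{s_{j+2}-s_j\le w\}.$$
Outside $B\cup T\cup X$ exactly one token is active, so (10) vanishes. Outside $B$ all active tokens have the same value of $\partial_b\xi_u$, because $\lambda>w$, so $\partial_b\ell=0$.

A union bound gives $\mathbb P(X)\le Cnw^m+Cn^3w^2=\tilde O(\alpha^{-3/2})$. By (11), the event $X\setminus(B\cup T)$ contributes $\tilde O(\alpha^{-5/2})$ to $\mathbb E\partial_*\ell$ and $\tilde O(\alpha^{-3/2})$ to $\mathbb E\partial_\gamma\ell$.

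**Step 2: ties with the query.** Let $B'$ be the part of $B$ on which $s_{j+1}-s_j\le w$, or on which $j\ge2$ and $s_1\le w$. Put $\psi=3\sigma^2(1-\sigma)$, whose integral is $3/2$, and put $\epsilon_j=f_j(\lambda)\alpha^{-5/4}+\alpha^{-5/2}$. We claim that, uniformly in $|v|\le1$,
$$\mathbb P(B)=\tilde O\Big(\frac{f_j(\lambda)}\alpha+\epsilon_j\Big),\quad\mathbb P(B')=\tilde O(\epsilon_j),\quad\mathbb E\big[\psi(\alpha(s_j-\lambda)+v)\mathbf 1_B\big]=\frac{3f_j(\lambda)}{2\alpha}+\tilde O(\epsilon_j).\tag{12}$$

Suppose first that $\lambda\ge2-\alpha^{-3/4}$. Since $j<n$ and $2m-1\ge2$, for $|s-\lambda|\le w$ we have
$$f_j(s)\le n^2f(s)(1-F(s))\le CN^2\alpha^{-3/2}.$$
Every term of (12) is then $\tilde O(\alpha^{-5/2})$.

Suppose next that $\lambda<2-\alpha^{-3/4}$. On the same window,
$$|(\log f_j)'(s)|\le\frac{CN}{\min\{s,2-s\}}\le CN\alpha^{3/4},$$
so $f_j(s)=(1+\tilde O(\alpha^{-1/4}))f_j(\lambda)$. As $\psi$ has exponential tails, this proves the first and third claims. Given $s_j=s$ in the window, the probability that $s_{j+1}\le s+w$ is at most $CNw/(2-s)=\tilde O(\alpha^{-1/4})$. For $j\ge2$, a union bound over pairs gives $\mathbb P(B,\ s_1\le w)\le Cn^2w^{m+1}=\tilde O(\alpha^{-5/2})$. This proves (12).

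On $B\setminus B'$ the active tokens are $\mathbf h_j$ and $\mathbf q^{(0)}$, and
$$\ell=\tfrac32\,\sigma(\alpha s_j-b-\gamma Yy_j)^2.$$
Hence $-\partial_b\ell=\psi(\alpha(s_j-\lambda)-\gamma Yy_j)$ and $\partial_\gamma\ell=Yy_j\,\partial_b\ell$. The labels are independent of the distances, so (12) applies conditionally on them. It gives
$$-\mathbb E\partial_b\ell=\frac{3f_j(\lambda)}{2\alpha}+\tilde O(\epsilon_j).$$
Averaging over $j$ proves (7).

Since $\mathbb E[Yy_j]=0$ and $f_j\le CN$, the event $B$ contributes $\tilde O(\alpha^{-5/4})$ to $\mathbb E\partial_\gamma\ell$. By (11) and (12), it contributes $\tilde O(f_j(\lambda)\alpha^{-2}+\alpha^{-7/2})$ to $\mathbb E\partial_*\ell$.

**Step 3: ties between neighbors.** On $T$ the active tokens are $\mathbf h_j$ and $\mathbf h_{j+1}$. With $z=s_{j+1}-s_j$,
$$\ell=\omega a^2,\qquad a=\sigma\big(-\alpha z+\gamma Y(y_{j+1}-y_j)\big),\qquad\omega=1+2\cdot\mathbf 1\{y_j\ne y_{j+1}\}.$$
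Thus $-\partial_*\ell=2\omega za^2(1-a)$ lies in $[0,Cze^{-2\alpha z}]$. Summing over pairs of points bounds its expectation on $T$ by $CN^2\alpha^{-2}$. For $j=1$, it is at least $c/\alpha$ on $E_1(1/\alpha)\subset T$, so Lemma B.2 bounds this expectation below by $N^{-C}\alpha^{-2}$. Averaging over $j$ and adding the errors from Steps 1 and 2 proves (8).

**Step 4: the label coefficient.** The first part of (9) follows from (11) and $\mathbb P(B\cup T\cup X)=\tilde O(1/\alpha)$. If $k=1$, then $\partial_\gamma\mathcal L_k=0$, so assume $k\ge2$. On $T$, the average of $\ell$ over $y_j$ and $y_{j+1}$ is
$$\tfrac12\sigma(-\alpha z)^2+\tfrac34\big[\sigma(-\alpha z+2\gamma Y)^2+\sigma(-\alpha z-2\gamma Y)^2\big].$$
The second derivative $(\sigma^2)''=2\sigma^2(1-\sigma)(2-3\sigma)$ is positive on $(-\infty,\log2)$, and all arguments above are at most $2/N$. The average is therefore even and convex in $\gamma$ on $[-N^{-2},N^{-2}]$.

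For $j=2$ we have $|Y|=1$, and on $E_2(1/\alpha)\subset T$ the second derivative in $\gamma$ is at least $c$. Lemma B.2 and the earlier error bounds give
$$\operatorname{sign}(\gamma)\,\partial_\gamma\mathcal L_k\ge N^{-C}|\gamma|/\alpha-\tilde O(\alpha^{-5/4}).$$
This is positive when $|\gamma|\ge\frac12N^{-2}$ and $C_0$ is large. ∎

### B.3 Dynamics of the Radius

By Lemma B.1,
$$\Delta\alpha=\frac\eta d(R-\lambda G),\qquad\Delta U=\eta\big(R+(4-\lambda)G\big),$$
$$\Delta\lambda=\frac\eta{\alpha+\Delta\alpha}\Big[\Big(\frac1{N+1}+\frac{\lambda^2}d\Big)G-\frac\lambda dR\Big].$$
Insert (7), (8) and $\bar f\approx\phi(\lambda)$. On $\Omega$ we obtain $|\Delta\alpha|\le1$ and, with a constant $C_2$ independent of the large constant $C_0$,
$$\Delta\alpha\le\eta N^{C_2}\alpha^{-2},\qquad\Delta U\ge\eta N^{-C_2}\alpha^{-2},\tag{13}$$
$$N^{-C_2}\phi(\lambda)-\frac{N^{C_2}}\alpha\le\frac{\alpha^2}\eta\Delta\lambda\le N^{C_2}\phi(\lambda)-\frac{N^{-C_2}}\alpha.\tag{14}$$

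The binomial factor of $\Phi(p)$ is $n$-Lipschitz, and it is at most $n(1-p)$ because $k<n$. Hence $\Phi$ is $2n$-Lipschitz. Enlarging $C_0\ge12$, we deduce from (14) that
$$|\Delta\lambda|\le1/N,\qquad|\Delta\phi|\le N^{-2C_2}/(2\alpha).\tag{15}$$
Now fix $A\ge4C_0+8$ large enough for Lemma B.3. The iterate at $t_0$ then lies in $\Omega$.

**Step 1: the trajectory stays in $\Omega$.** By (9), the bound $|\gamma|\le N^{-2}$ is preserved. If $\lambda\le2/N$, then $\phi(\lambda)\ge(1-F(\lambda))^n\ge0.9$, so $\Delta\lambda>0$. If $\lambda\ge2$, then $\phi(\lambda)=0$, so $\Delta\lambda<0$. With (15), this preserves $\lambda\in[1/N,3]$. Finally, $U$ increases and $\alpha\le U\le N^2\alpha$, so $\alpha_t\ge N^{-2}\alpha_{t_0}\ge N^{C_0}$.

**Step 2: growth of $\alpha$.** By (13), $\Delta(\alpha^3)\le12\eta N^{C_2}$ and $\Delta(U^3)\ge3\eta N^{-C_2}$. Since $\alpha\approx U$ and $\alpha_{t_0}\approx\eta t_0\approx1$, summation gives $\alpha_t\approx\tau^{1/3}$.

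**Step 3: the radius is not too large.** Write $\phi_u=\phi(\lambda_u)$ and consider an iteration $u\in[t_0,t)$. If $\phi_u<N^{-2C_2}/\alpha_u$, then $\Delta\lambda<0$ by (14), so $\phi_{u+1}\ge\phi_u$. Otherwise (15) gives $\phi_{u+1}\ge N^{-2C_2}/(2\alpha_u)$. By induction, Lemma B.3 and Step 2,
$$\phi_t\ge\min\Big\{\phi_{t_0},\ \frac{N^{-2C_2}}{2\max_{t_0\le u\le t}\alpha_u}\Big\}\ge N^{-C}\tau^{-1/3}.$$
In particular, $\lambda_t<2$.

**Step 4: the radius is not too small.** Put $\zeta=N^{C_3}\tau^{-1/3}$ for a large constant $C_3$. If $t<2t_0$, then $\phi_t\le1\le\zeta$. Otherwise $\alpha_u\approx\tau^{1/3}$ for all $u\in[t/2,t]$. Whenever $\phi_u\ge\zeta$ in this range, (14) gives
$$\lambda_{u+1}-\lambda_u\ge\eta N^{C_3-C}/\tau\ge12/t.$$
Since $\lambda\in[0,3]$, some $u\in[t/2,t)$ has $\phi_u<\zeta$. From then until $t$, the value of $\phi$ does not increase while it is at least $\zeta$, and by (15) each iteration changes it by at most $\zeta$. Hence $\phi_t\le2\zeta$.

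This proves $\phi_t\approx\tau^{-1/3}$. For fixed $n$ and $k$, (1) gives $\phi(\lambda)=\Theta((2-\lambda)^{m(n-k+1)-1})$ as $\lambda\uparrow2$, which yields the stated rate. ∎

## Appendix C Proofs of Theorem 5.2 and Corollary 5.3

**Proof of Theorem 5.2.** Put $I(p)=n\,\mathrm{kl}_+(k/n\|p)$ and $p_t=F(\lambda_t)$.

**Step 1: binomial estimates.** For $p\ge k/n$, the Chernoff bound and the method of types (Cover and Thomas, 2006, Chapter 11) give
$$\frac{e^{-I(p)}}{n+1}\le\mathbb P(\mathrm{Bin}(n,p)=k)\le\mathbb P(\mathrm{Bin}(n,p)\le k)\le e^{-I(p)}.$$
Moreover,
$$\frac k{np}\,\mathbb P(\mathrm{Bin}(n,p)=k)\le\mathbb P(\mathrm{Bin}(n-1,p)<k)\le\mathbb P(\mathrm{Bin}(n,p)\le k).$$
Using monotonicity for $p<k/n$, we get $\Phi(p)\approx e^{-I(p)}$ on $[0,3/4]$. Since $0\le I'(p)\le n/(1-p)$,
$$\Phi(p)\approx(\tau^*)^{-1/3}\qquad\text{whenever }p\ge0\text{ and }|p-K/N|\le2/N.\tag{16}$$

If $M=Np$ is an integer, it is both a median and a mode of $\mathrm{Bin}(N,p)$ (Kaas and Buhrman, 1980). For $1\le M<N$, each of the values $M\pm1$ has at least half the probability of $M$, and hence probability at least $1/(2N+2)>N^{-2}$. For $t\ge t_0$, Proposition 4.1 therefore gives
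$$p_t\ge\frac{K+1}N\ \Rightarrow\ \mathrm{Acc}>\frac12,\qquad\qquad K\ge3,\ p_t\le\frac{K-2}N\ \Rightarrow\ \mathrm{Acc}<\frac12.\tag{17}$$

**Step 2: sufficiency.** Let $C_4$ be a large constant. If $\tau\ge N^{2C_4}\tau^*$, then $t\ge t_0$. Theorem 5.1 and (16) give $\Phi(p_t)<\Phi((K+1)/N)$, and (17) proves part 1.

**Step 3: necessity at very early and at late times.** Suppose that $\tau\le N^{-2C_4}\tau^*$. If $\tau^*\le N^{C_4}$, then $t<t_0$ and $\alpha_t\le3\tau\le1/2$. The first reasoning step puts weight at most $e/N$ on $\mathbf h_1$, so the accuracy is zero.

We may thus assume $\tau^*>N^{C_4}$. Since $I(K/N)\le2nK/N$,
$$K\ge\frac{C_4}6\cdot\frac Nn\log N\ge3.\tag{18}$$
If $t\ge t_0$, Theorem 5.1 and (16) give $\Phi(p_t)>\Phi((K-2)/N)$, and (17) applies.

**Step 4: necessity during the first stage.** Let $t<t_0$, so that $\gamma=0$ and $\alpha,b\ge0$. Consider a prompt on which the first $K$ states are within $1/8$ of the ideal ones.

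At step $j\le K$, the coefficient $\hat c_j$ increases by at least $3/4$, while every earlier state has $j$-th coefficient at most $1/8$. By (3), $a_j+(1-a_j)/8\ge3/4$, so $a_j>2/3$. The logit of $\mathbf h_j$ therefore exceeds every other logit by at least $\log2$.

Let $\nu_j=\alpha s_j+b\hat c_j^{(j-1)}$ be the negative of this logit. The coefficients never decrease, so for $j<K$,
$$\nu_{j+1}\ge\alpha s_{j+1}+b\hat c_{j+1}^{(j-1)}\ge\nu_j+\log2.$$
Comparing with $\mathbf q^{(0)}$ at step $K$ gives
$$\max\{\alpha s_K,\ (K-1)\log2\}\le\nu_K\le b\hat c_0^{(K-1)}\le\tfrac98b.$$

If $s_K\ge3\Lambda$, then $\Lambda\alpha\le\frac38b$, and Lemma B.3 gives $b\le8A\log N$. Thus $(K-1)\log2\le9A\log N$, which contradicts (18) for large $C_4$. An accurate chain therefore requires $s_K<3\Lambda$.

By (1) and the definition of $\Lambda$, we have $F(3\Lambda)\le CF(\Lambda)\le4CA\log N/n$. Markov's inequality and (18) now give
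$$\mathrm{Acc}(\mathbf W_t,K)\le\mathbb P(s_K<3\Lambda)\le\frac{NF(3\Lambda)}K<\frac12.$$
This proves the theorem with $C=2C_4$. ∎

**Proof of Corollary 5.3.** For part 1,
$$N\,\mathrm{kl}_+\Big(\frac1N\Big\|\frac KN\Big)=-\log K+(N-1)\log\frac{N-1}{N-K}=N\log\frac N{N-K}+O(\log N).$$
Here $\Phi(p)=(1-p)^{N-1/m}$, so Theorem 5.1 gives
$$x:=-\log(1-p_t)=\frac{\frac13\log\tau+O(\log N)}{N-1/m}.$$
The formula for $H_t=Np_t$ follows from $p_t=x+O(x^2)$.

For part 2, let $a\le p\le1/2$. Then
$$\mathrm{kl}_+(a\|p)=\int_a^p\frac{u-a}{u(1-u)}\,du\in\Big[\frac{(p-a)^2}{2p},\ \frac{2(p-a)^2}p\Big].$$
Take $a=k/N$ and $p=K/N$. The condition $(K-k)^2/K=O(\log N)$ is equivalent to $K-k=O(\sqrt{k\log N}+\log N)$.

For part 3, Theorem 5.1 gives $(1-p_t)^{n_0}\le\Phi(p_t)\le N^C\tau^{-1/3}$. Hence $1-p_t\le N^{-2}$ once $\tau$ exceeds a fixed power of $N$. Proposition 4.1 then gives $\mathrm{Acc}(\mathbf W_t,N)\ge p_t^N-N^{-2}\ge1-2/N$. ∎
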